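# Nearest-Point Iteration for Convex-Valued Nonexpansive Mappings: The Exact Form of Condition (A) in Hilbert and $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nearest-point iteration for multivalued nonexpansive mappings $T$ with convex values. We assume neither that fixed points are endpoints nor that the best approximation operator $P_T$ is nonexpansive. Let $f$ be a gauge with $f(t)/t$ nondecreasing. In a Hilbert space of dimension at least four, the Mann iterates, with steps bounded away from $0$ and $1$, converge strongly for every such $T$ satisfying Condition (A) with gauge $f$ if and only if $\int_0^1(t/f(t))^5dt<\infty$. The critical Hölder exponent is thus $6/5$. If the integral diverges, a single mapping on a compact four-dimensional set defeats the three-step scheme for every choice of coefficients. We obtain the corresponding exact test in $L^p[0,1]$, $1<p<\infty$. We also show that linear gauges give uniform geometric rates precisely in the uniformly smooth Banach spaces.

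## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $X$, $P(K)$ is the family of its nonempty bounded proximinal subsets, and $H$ is the Hausdorff metric. For $T:K\to P(K)$ we write
$$F(T)=\{x: x\in Tx\},\qquad P_T(x)=\{y\in Tx:\|x-y\|=d(x,Tx)\}.$$
We call $T$ *nonexpansive* if $H(Tx,Ty)\le\|x-y\|$ for all $x,y\in K$. Following Suzuki [1], we call it *generalized nonexpansive* if this inequality holds whenever $\frac12d(x,Tx)\le\|x-y\|$.

Mann and Ishikawa iterations for multivalued mappings were studied by Sastry and Babu [2], Panyanak [3], and Song and Wang [4]. The convergence theorems in [4] require the *endpoint condition*: $Tz=\{z\}$ for all $z\in F(T)$. Shahzad and Zegeye [5] avoided this condition by selecting nearest points, and Zuo [6] did so for the three-step scheme
$$\begin{aligned}
z_n&=(1-a_n)x_n+a_ns_n,\\
y_n&=(1-b_n-c_n)x_n+b_ns_n'+c_ns_n,\\
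x_{n+1}&=(1-\alpha_n-\beta_n-\gamma_n)x_n+\alpha_ns_n''+\beta_ns_n'+\gamma_ns_n.
\end{aligned}\tag{1.1}$$
Here each line is a convex combination, and $s_n\in P_T(x_n)$, $s_n'\in P_T(z_n)$, $s_n''\in P_T(y_n)$. The case $\alpha_n=\beta_n=0$ is the Mann scheme
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_ns_n,\qquad s_n\in P_T(x_n).\tag{1.2}$$
In the absence of compactness, these authors obtain strong convergence from the following condition of Senter and Dotson [7].

**Definition 1.1.** A *gauge* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The mapping $T$ satisfies *Condition (A) with gauge $f$* if $F(T)\neq\emptyset$ and $d(x,Tx)\ge f(d(x,F(T)))$ on $K$.

In [5, 6] the endpoint condition is traded for the assumption that $P_T$ is nonexpansive, which does not follow from nonexpansiveness of $T$. Either assumption makes $\|x_n-z\|$ nonincreasing for every $z\in F(T)$, and then any gauge will do. The quantitative theories of error bounds rest on similar hypotheses. The sequences in [8] are Fejér monotone, and pointwise almost nonexpansiveness at a fixed point makes it an endpoint [9, Proposition 2.6].

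Without such hypotheses, nearest-point iterations are known to converge under a strict one-sided Lipschitz condition [10, 11], and for typical mappings and starting points in the sense of Baire category [12]. Pietramala [13] showed that Browder's theorem on approximating curves does not extend to general multivalued mappings.

We determine what becomes of the convergence theorem [6, Theorem 3.3] when $T$ has convex values and nothing is assumed about $P_T$. Let $X=L^p[0,1]$ with $1<p<\infty$, or let $X$ be a Hilbert space of dimension at least four and $p=2$. Put
$$p_0=\min\{p,2\},\qquad q=\frac{p_0}{p_0-1}.$$
Suppose that $f(t)/t$ is nondecreasing, as it is for every convex gauge, and that $\gamma_n$ stays away from $0$ and $1$. We prove that Condition (A) with gauge $f$ guarantees convergence of (1.2) for all convex-valued nonexpansive mappings if and only if
$$\int_0^1\Big(\frac{t}{f(t)}\Big)^{3q-1}dt<\infty.\tag{1.3}$$
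For $f(t)=ct^\theta$ this means $\theta<6/5$ when $p\ge2$, and $\theta<3p/(2p+1)$ when $p\le2$. If (1.3) fails, neither compactness of $K$ nor any choice of coefficients in (1.1) restores convergence. In particular, the assumption on $P_T$ cannot be deleted from any of Theorems 3.3–3.5 of [6].

We also prove, for convex values and the same steps, that bounded orbits of (1.2) satisfy $d(x_n,Tx_n)\to0$ in every Banach space. In Hilbert and $L^p$ spaces the rate is $O(n^{-1/2})$. For single-valued mappings in arbitrary normed spaces, see Ishikawa [14] for the first fact and Cominetti, Soto and Vaisman [15] for the rate.

Our substitute for Fejér monotonicity consists of two observations. An orbit can turn only by decreasing its residual, and it cannot move far in a straight line away from a nearby fixed point while keeping its residual.

## 2. Preliminaries

The modulus of smoothness of $X$ is
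$$\rho_X(t)=\sup\{\tfrac12(\|u+tv\|+\|u-tv\|)-1:\ \|u\|=\|v\|=1\}.$$
The ratio $\rho_X(t)/t$ is nondecreasing, and $X$ is *uniformly smooth* if this ratio tends to $0$ with $t$. In Hilbert and $L^p$ spaces, $\rho_X(t)\le C_pt^{p_0}$; see [16, Section 1.e]. The next lemma is a standard property of the Mazur map.

**Lemma 2.1.** *Let $X$ be a Hilbert space or an $L^p$ space, $1<p<\infty$. There are a metric $\varrho$ on the unit sphere and a constant $C=C(p)$ such that*
$$C^{-1}\varrho(u,v)^2\le1-\phi(u)\le C\varrho(u,v)^2$$
*whenever $\|u\|=\|v\|=\|\phi\|=\phi(v)=1$.*

*Proof.* In a Hilbert space take $\varrho(u,v)=\|u-v\|$. In $L^p$ put $\mathcal Ma=|a|^{p/2}\operatorname{sgn}a$ and $\varrho(u,v)=\|\mathcal Mu-\mathcal Mv\|_2$. Then $1-\phi(u)=\int\Phi(u,v)$, where
$$\Phi(a,b)=\tfrac1p|a|^p+(1-\tfrac1p)|b|^p-a|b|^{p-1}\operatorname{sgn}b.$$
The ratio $\Phi(a,b)/(\mathcal Ma-\mathcal Mb)^2$ is homogeneous of degree zero. It is positive and continuous for $a\ne b$, and it tends to $2(p-1)/p^2$ as $a/b\to1$. Hence it lies between two positive constants. □

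**Lemma 2.2.** *Let $K$ be a convex body in a finite-dimensional normed space $Y$. Let $\mathcal G$ be a family of maps $K\to Y$ with a common Lipschitz constant, such that each set $\{Gx:G\in\mathcal G\}$ is compact. Suppose that, for every $w\in Y^*$ and almost every $x\in K$, some $G$ minimizes $\langle Gx,w\rangle$ and the function $\langle G(\cdot),w\rangle$ has a gradient of norm at most $\|w\|$ at $x$. Then $Tx=\operatorname{conv}\{Gx:G\in\mathcal G\}$ is nonexpansive.*

*Proof.* The function $m_w(x)=\min_G\langle Gx,w\rangle$ is Lipschitz, hence differentiable almost everywhere. A minimizing function $\langle G(\cdot),w\rangle$ touches $m_w$ from above at $x$, so their gradients agree when both exist. Thus $m_w$ is $\|w\|$-Lipschitz. By separation, $H(Tx,Ty)=\sup_{\|w\|\le1}|m_w(x)-m_w(y)|$. □

## 3. Main Results

Our positive results use the following hypothesis.

**(H)** *The mapping $T:K\to P(K)$ has convex values, and $\{x_n\}$ is given by (1.2) with $0<\delta\le\gamma_n\le1-\delta$. Either $T$ is nonexpansive, or $T$ is generalized nonexpansive and $\gamma_n\ge\frac12$ for all $n$.*

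Write $e_n=d(x_n,Tx_n)$. In both cases of (H),
$$H(Tx_n,Tx_{n+1})\le\gamma_ne_n,\qquad H(Tx,Tz)\le\|x-z\|\quad(x\in K,\ z\in F(T)).\tag{3.1}$$
Consequently $d(x,Tx)\le2d(x,F(T))$, and
$$e_{n+1}\le\|x_{n+1}-s_n\|+\gamma_ne_n=e_n.$$
If $e_n=0$, the sequence is constant from then on. If $e_n>0$, put $u_n=(s_n-x_n)/e_n$. Separating $Tx_n$ from the open ball of radius $e_n$ about $x_n$ gives $\phi_n\in X^*$ with
$$\|\phi_n\|=\phi_n(u_n)=1,\qquad \inf_{y\in Tx_n}\phi_n(y-x_n)=e_n.$$

Part (b) of the next lemma is a dual form of the argument of Ishikawa [14].

**Lemma 3.1.** *Assume (H). Let $m<n$, $e_n>0$ and $v=x_n-x_m$. Then:*

(a) $\delta\,(1-\phi_n(u_{n-1}))\le\log(e_{n-1}/e_n)$;

(b) $\phi_n(s_j-x_j)\ge e_m-\delta^{m-n}(e_m-e_n)$ *for $m\le j<n$;*

(c) *if $F(T)\ne\emptyset$ and $v\ne0$, then*
$$e_n\le2(\|v\|-\phi_n(v))+2\|v\|\,\rho_X\big(d(x_m,F(T))/\|v\|\big).$$

*Proof.* Put $g_j=\inf\{\phi_n(y-x_j):y\in Tx_j\}$. Then $g_n=e_n$ and $g_j\le\phi_n(s_j-x_j)\le e_j$. By (3.1),
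$$g_{j+1}\le g_j+\gamma_je_j-\gamma_j\phi_n(s_j-x_j)\le(1-\gamma_j)g_j+\gamma_je_j.\tag{3.2}$$
For $j=n-1$ this gives $(1-\gamma_{n-1})(1-\phi_n(u_{n-1}))\le1-e_n/e_{n-1}$, and (a) follows. For $j\ge m$ it gives $e_m-g_{j+1}\ge\delta(e_m-g_j)$, and (b) follows by backward induction.

Let $\psi=\|\cdot\|-\phi_n\ge0$. Take $z\in F(T)$ and put $h=x_m-z$. Since $d(z,Tx_n)\le\|x_n-z\|$,
$$e_n\le\psi(x_n-z)\le\psi(v+h)+\psi(v-h)\le2\psi(v)+2\|v\|\rho_X(\|h\|/\|v\|).$$
Taking the infimum over $z$ proves (c). □

**Lemma 3.2.** *Assume (H) in a Hilbert or $L^p$ space, $1<p<\infty$. Let $m\le N$ and $e_N\ge e_m/2>0$. The following hold with $C=C(p,\delta)$.*

(a) *If $\kappa\ge1$ and $d(x_j,F(T))\le\kappa e_j$ for $m\le j\le N$, then $N-m+1\le C\kappa^{3q}$.*

(b) *If the orbit has finite diameter $D$, then $N-m+1\le C(D/e_m)^2$.*

*Proof.* Consider a block of indices $[l,n]\subset[m,N]$ of length $k=n-l$. Put $\Delta=\log(e_l/e_n)$ and $v=x_n-x_l$. Lemmas 2.1 and 3.1(a) and the Cauchy–Schwarz inequality give, for $l\le j<n$,
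$$1-\phi_n(u_j)\le Ck\sum_{i=l}^{n-1}\varrho(u_i,u_{i+1})^2\le C_1k\Delta.$$
Now $v=\sum_{j=l}^{n-1}\gamma_je_ju_j$, and $e_n\le e_j\le2e_n$. Hence, if $C_1k\Delta\le\frac12$,
$$\|v\|\ge\tfrac12\delta ke_n,\qquad\|v\|-\phi_n(v)\le2C_1k^2\Delta\,e_n.\tag{3.3}$$

(a) When (3.3) holds, Lemma 3.1(c) and the bound on $\rho_X$ yield
$$1\le4C_1k^2\Delta+C_2\kappa^{p_0}k^{1-p_0}.$$
Choose $k\le C_3\kappa^q$ so that the last term is at most $\frac12$. Then $\Delta\ge1/(8C_1k^2)$, and this is also true when $C_1k\Delta>\frac12$. The values of $\Delta$ over consecutive blocks sum to at most $\log2$. Therefore $N-m+1\le k(1+8C_1k^2)$.

(b) Take $k=\lfloor4D/(\delta e_m)\rfloor+1$. Since $D\ge\delta e_m$, we have $k\le5D/(\delta e_m)$. The first inequality in (3.3) would give $\|v\|>D$, so every block of length $k$ has $\Delta>1/(2C_1k)$. Therefore $N-m+1\le k(1+2C_1k)$. □

For $j\in\mathbb Z$ let $I_j=\{n:2^{-j-1}<e_n\le2^{-j}\}$. Each $I_j$ is an interval of integers, and $I_j$ is empty for all $j$ below some $j_0$.

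**Theorem 3.3.** *Assume (H) in any Banach space, and suppose that the orbit has finite diameter $D$. Then $d(x_n,Tx_n)\to0$. In a Hilbert or $L^p$ space, $1<p<\infty$, we have $d(x_n,Tx_n)\le C(p,\delta)D/\sqrt{n+1}$.*

*Proof.* Suppose that $e_n\to e_\infty>0$. Fix $k$, apply Lemma 3.1(b) with $n=m+k$, and let $m\to\infty$. This gives
$$D\ge\liminf_m\phi_{m+k}(x_{m+k}-x_m)\ge\delta ke_\infty,$$
which is false for large $k$. In a Hilbert or $L^p$ space, Lemma 3.2(b) gives $\#I_j\le C4^jD^2$. Summing over $j$ up to the index with $n\in I_j$, we obtain $n+1\le C'(D/e_n)^2$. □

**Theorem 3.4.** *Assume (H) in a Hilbert or $L^p$ space, $1<p<\infty$. Let $T$ satisfy Condition (A) with an unbounded gauge $f$ for which (1.3) holds. Then $\sum_n\|x_{n+1}-x_n\|<\infty$, and $\{x_n\}$ converges strongly to a fixed point of $T$.*

*If $f(t)=ct^\theta$ with $1<\theta<3q/(3q-1)$, then $e_n=O(n^{-\theta/(3q(\theta-1))})$.*

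If $K$ is bounded, unboundedness of $f$ is no restriction, since $f$ may be changed beyond the diameter of $K$.

*Proof.* Let $D_j=\sup\{t:f(t)\le2^{-j}\}<\infty$. For $n\in I_j$ we have $e_n/2\le d(x_n,F(T))\le D_j$. So, if $I_j$ is nonempty, Lemma 3.2(a) applies with $\kappa=2^{j+2}D_j\ge1$ and gives
$$\#I_j\le C(2^jD_j)^{3q}.\tag{3.4}$$
Since $t<D_j$ implies $2^j\le1/f(t)$,
$$\begin{aligned}
\sum_ne_n&\le C\sum_{j\ge j_0}2^{j(3q-1)}D_j^{3q}
=3qC\int_0^{D_{j_0}}t^{3q-1}\sum_{j\ge j_0,\ D_j>t}2^{j(3q-1)}\,dt\\
&\le C'\int_0^{D_{j_0}}\Big(\frac t{f(t)}\Big)^{3q-1}dt<\infty.
\end{aligned}$$
Thus the orbit has finite length and converges to some $x\in K$. Condition (A) gives $d(x_n,F(T))\to0$, so $d(x,Tx)\le2d(x,F(T))=0$.

For $f(t)=ct^\theta$, summing (3.4) gives $n=O(e_n^{-3q(1-1/\theta)})$, which is the stated rate. □

**Theorem 3.5.** *Let $X$ be $L^p[0,1]$, $1<p<\infty$, or a Hilbert space of dimension at least four. Let $f$ be a gauge such that $f(t)/t$ is nondecreasing and (1.3) fails. Then there exist a four-dimensional compact convex set $K\subset X$, a point $x_0\in K$, and a convex-valued nonexpansive mapping $T:K\to P(K)$ with the following properties.*

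(a) *$F(T)$ is a disc, and $T$ satisfies Condition (A) with gauge $f$.*

(b) *For any coefficients in (1.1), put $\tau_n=\alpha_n+\beta_n+\gamma_n$. If $\sum\tau_n<\infty$, then $\inf_nd(x_n,F(T))>0$. If $\sum\tau_n=\infty$, then the set of cluster points of $\{x_n\}$ is a circle.*

*Proof.* Let $Y$ be $\mathbb C^2$, viewed as a real space, with norm $(|\zeta|^{p_0}+|\xi|^{p_0})^{1/p_0}$. It embeds isometrically in $X$. In $L^p$, use four independent Gaussian variables if $p\ge2$, and two Gaussian planes with disjoint supports if $p<2$. We may therefore work in $Y$. We use the pairing $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ in each coordinate, so the dual norm is $(|w_1|^q+|w_2|^q)^{1/q}$.

The orbit will be a thin helix. Its first coordinate spirals towards the unit circle with steps of order $r$. Its second coordinate turns through angles of order $\omega$ near a small circle of radius $\ell$.

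**Step 1: The scales.** Put $g(t)=4f(4t)+t^{3q/(3q-1)}$. Then $g(t)/t$ is nondecreasing, and it tends to $0$ with $t$ because (1.3) fails. Moreover,
$$\int_0^1(t/g(t))^{3q-1}dt=\infty.$$
Indeed, the integrand is comparable to the minimum of $1/t$ and $(t/f(4t))^{3q-1}$. If this nonincreasing minimum were integrable, it would be $o(1/t)$. It would then equal the second function near $0$, and that function is not integrable.

For $0<r\le1$ define
$$\ell=\sup\{t:g(t)\le r\},\qquad\varepsilon=r/\ell,\qquad\omega=\varepsilon^q.$$
Both $\ell$ and $\varepsilon$ are nondecreasing in $r$ and tend to $0$ with $r$. Their product is $r$, so both are locally Lipschitz, with logarithmic derivatives in $[0,1/r]$. Also $\ell\le r^{1-1/(3q)}$, which gives $r\le\omega^3$ and $\ell\le\sqrt r$. For small $t_0>0$, Fubini's theorem gives
$$\int_0^1\omega^{-3}dr=\int_0^1\ell^{3q}r^{-3q}dr\ge3q\int_0^{t_0}t^{3q-1}\int_{g(t)}^{2g(t)}r^{-3q}\,dr\,dt=\infty.$$

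Let $M=210\,q\,6^q$. By the last display, $\sigma(r)=\exp(-M^{-1}\int_r^1\omega^{-3})$ is an increasing bijection of $(0,1]$ onto itself. From now on we regard $r,\ell,\varepsilon,\omega$ as functions of $\sigma$, equal to $0$ at $\sigma=0$, and primes denote derivatives in $\sigma$. Thus
$$\sigma r'=M\omega^3\ge Mr.\tag{3.5}$$
It follows that $r\le\sigma^M$. Integrating (3.5) from $\sigma$ to $3\sigma$ also gives $M\omega^3\le r(3\sigma)\le(3\sigma)^M$ for $\sigma\le\frac13$. Therefore
$$\begin{gathered}
r,\ \ell,\ \omega=o(\sigma^q),\qquad r'=o(\omega\sigma^q),\\
0\le\ell'\le r'/\varepsilon=o(1),\qquad0\le\omega'\ell\le q\omega r'/\varepsilon.
\end{gathered}\tag{3.6}$$
Here and below, $O$ and $o$ refer to $\sigma\to0$ and are uniform in all other variables. We fix $\sigma_*>0$ so small that the finitely many inequalities deduced below from such estimates hold for $0<\sigma\le\sigma_*$. We also require $f(t)\le t/2$ on $[0,\sigma_*]$.

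**Step 2: The mapping.** Let $K=\{(\zeta,\xi):|\zeta|\le1+\sigma_*,\ |\xi|\le\sigma_*\}$. For $x=(\zeta,\xi)\in K$, evaluate the scales at $\sigma=\max\{|\zeta|-1,0\}$. Let $\Pi\xi$ be the nearest point to $\xi$ in the disc of radius $\ell$ about $0$, and let $\mu=(1+20\omega^2)e^{2i\omega}$. Define
$$\begin{aligned}
Sx&=\big((1+r(i-\sigma))\zeta,\ \mu\Pi\xi\big),\\
W_\theta x&=\big((1+6r(i-\sigma))\zeta,\ 2\ell\theta\big)&&(\theta\in\mathbb C,\ |\theta|\le1),\\
V_tx&=\big(e^{i\max\{t,\sigma\}}\zeta,\ 0\big)&&(0\le t\le1),\\
Ux&=\big((\tfrac12-\tfrac{i\sigma}4)\zeta,\ 0\big),\\
Rx&=(\zeta,\ i\xi).
\end{aligned}$$
Let $Tx$ be the convex hull of these points. It is compact. Since $|1+\lambda r(i-\sigma)|\le1$ for $\lambda=1,6$, and $2\ell\le\sigma_*$, we have $Tx\subset K$. By (3.6), the generating maps have a common Lipschitz constant.

The mapping $T$ commutes with rotations of either coordinate. When working at a given point, we may therefore assume that $\zeta$ and $\xi$ are nonnegative reals.

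**Step 3: $T$ is nonexpansive.** We verify the hypothesis of Lemma 2.2. Fix $w=(w_1,\eta)\ne0$. Discarding a null set, let $x$ be an interior point with $|\zeta|\ne1$ and $|\xi|\ne\ell$, at which the scales are differentiable. Let $G$ be a generating map that minimizes $\langle Gx,w\rangle$.

If $|\zeta|<1$, every generating map is nonexpansive near $x$. So let $\zeta=1+\sigma>1$. The maps $R$ and $U$ are nonexpansive, and $V_t$ is nonexpansive near $x$ if $t>\sigma$. If $t\le\sigma$, we replace $V_t$ by $V_0$. It remains to treat $V_0$, $S$ and $W_\theta$.

*The case $G=V_0$.* The gradient vanishes if $w_1=0$. Otherwise normalize $|w_1|=1$ and write $e^{-i\sigma}w_1=-A+iB$. The gradient is $(-A+(1+\sigma)B+iB,\ 0)$. Comparing $G$ with $V_t$ as $t\downarrow\sigma$, with $W_0$, and with $U$ gives, respectively,
$$B\ge0,\qquad B\sin\sigma-A(1-\cos\sigma)\le O(r),\qquad A\ge-O(\sigma).$$
Hence $0\le B\le\sigma$. Since $A^2+B^2=1$, it follows that $A\ge\frac12$. So the gradient has norm at most $1\le\|w\|$.

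*The cases $G=S$ and $G=W_\theta$.* Write $Gx=(k\zeta,h)$, where $k=1+\lambda r(i-\sigma)$ and $\lambda\in\{1,6\}$. The gradient is $(\bar kw_1+E,\ \Gamma)$, where
$$E=(1+\sigma)\langle k',w_1\rangle+\partial_\sigma\langle h,\eta\rangle\in\mathbb R,\qquad\Gamma=\nabla_\xi\langle h,\eta\rangle.$$
If $G=W_\theta$ and $|\eta|>|w_1|$, then $\Gamma=0$ and $E=o(|\eta|)$, so the gradient has norm at most $\|w\|$. If $G=S$ and $\eta\neq0$, comparison with $W_{-\eta/|\eta|}$ gives $(2-|\mu|)\ell|\eta|\le(5+o(1))r|w_1|$. Thus
$$|\eta|\le6\varepsilon|w_1|\qquad\text{when }G=S.\tag{3.7}$$

In all remaining cases we may normalize $|\eta|\le|w_1|=1$. Now write $w_1=-A+iB$ and $Q=B+\sigma A$. We have $\langle Gx,w\rangle=\langle\zeta,w_1\rangle+o(\sigma^2)$, so comparison with $U$ and $V_0$ yields
$$A\ge\tfrac12\sigma B-o(\sigma),\qquad B\ge-\tfrac12\sigma A-o(\sigma).$$
In particular $A,B\ge-\sigma$, so one of $A,B$ is at least $0.7$. If $B\ge0.7$, then $A\ge\sigma/3$ and $Q\ge0.7$. If $A\ge0.7$, then $Q\ge\sigma/3$. In either case
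$$A\ge\sigma/3,\qquad Q\ge\sigma/3,\qquad AQ\ge\sigma/5.$$
Consequently, for every real $\tilde E$ with $r'Q/2\le\tilde E\le\sigma/4$,
$$|\bar kw_1+\tilde E|^2\le1-2\tilde EA+O(r)\tilde E+\tilde E^2\le1-\tilde EA\le1-\sigma r'/10.$$
By (3.5), and since $q\ge2$, it follows that
$$|\bar kw_1+\tilde E|^q\le1-M\omega^3/10.\tag{3.8}$$

Define a number $\nu\in[0,1]$ as follows.

- If $G=W_\theta$, put $\nu=|\eta|$. Here $\Gamma=0$.
- If $G=S$ and $\xi<\ell$, put $\nu=0$. Here $\Gamma=\bar\mu\eta$.
- If $G=S$ and $\xi>\ell$, put $\nu=|\operatorname{Re}(\bar\mu\eta)|$. Here $\Gamma=i(\ell/\xi)\operatorname{Im}(\bar\mu\eta)$.

For $G=S$ we have $|\Gamma|^q+\nu^q\le|\mu\eta|^q\le(1+21q\omega^2)|\eta|^q$. By (3.7) and the choice of $M$, all three cases satisfy
$$|\Gamma|^q\le|\eta|^q-\nu^q+M\omega^3/10.\tag{3.9}$$

In $\partial_\sigma\langle h,\eta\rangle$, the term containing $\ell'$ has modulus at most $2r'\nu/\varepsilon$. The term containing $\mu'$ occurs only for $S$, and its modulus is at most $3\omega'\ell|\eta|\le18q\omega r'=o(\sigma r')$. Hence $E=E_0+E_1$, where
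$$E_0=(1+\sigma)\lambda(r'Q+rA)+o(\sigma r'),\qquad|E_1|\le2r'\nu/\varepsilon.$$
Note that $0.9\,r'Q\le E_0=o(\sigma)$.

If $\nu\le\varepsilon\sigma/20$, then $|E_1|\le0.3\,r'Q$, and (3.8) applies to $\tilde E=E$. If $\nu>\varepsilon\sigma/20$, then (3.8) applies to $\tilde E=E_0$, while (3.6) gives
$$|E_1|=O(r'\omega^{-1}\sigma^{1-q})\,\nu^q=o(\nu^q).$$
In both cases $|\bar kw_1+E|^q\le1-M\omega^3/10+\nu^q$. Adding (3.9), we find that the $q$th power of the norm of the gradient is at most $1+|\eta|^q=\|w\|^q$. Thus $T$ is nonexpansive.

**Step 4: Condition (A).** The map $R$ fixes every point with $\xi=0$, so $d(x,F(T))\le|\xi|$. To prove (a), it suffices to show that $d(x,Tx)\ge f(\xi)$ when $\xi>0$. We use the inequality
$$\|w\|\,d(x,Tx)\ge\min_G\langle Gx-x,w\rangle.\tag{3.10}$$
If $\xi\ge4\ell$, take $w=(0,-1)$. Then (3.10) gives $d(x,Tx)\ge\xi/2\ge f(\xi)$.

If $\xi<4\ell$, take $w=(i-\sigma,-\varepsilon/4)$, which has norm at most $2$. For $U$ and $V_t$, the first coordinate contributes at least $\sigma/4$ to $\langle Gx-x,w\rangle$. Hence $\langle Gx-x,w\rangle\ge\varepsilon\xi/4$ for $U$, $V_t$ and $R$. For $S$ and $W_\theta$ the value is at least $r-\varepsilon\ell/2=r/2\ge\varepsilon\xi/8$. Therefore $d(x,Tx)\ge\varepsilon\xi/16$. For $\xi/4<t<\ell$ we have $g(t)\le r$, so
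$$\frac{f(\xi)}{\xi}\le\frac{f(4t)}{4t}\le\frac r{16t}.$$
Letting $t\uparrow\ell$ gives $f(\xi)\le\varepsilon\xi/16$, as required.

**Step 5: The nearest point.** Let
$$\Omega=\{x\in K:\ \sigma>0,\ \ell\le|\xi|\le(1+40\omega^2)\ell\}.$$
We claim that $P_T(x)=\{Sx\}$ on $\Omega$. For $x\in\Omega$ with positive coordinates,
$$Sx-x=\big((1+\sigma)r(i-\sigma),\ \omega\ell(2i+o(1))\big).$$
Since $(\omega\ell/r)^{p_0-1}=\varepsilon$, the norming functional of this vector is a positive multiple of
$$w=\big(i-\sigma,\ \varepsilon(2^{p_0-1}i+o(1))\big).$$
The values of $\langle Gx-x,w\rangle$ are:

- $r+o(r)$ for $S$;
- $2^{p_0-1}r+o(r)$ for $R$;
- at least $6r-4r-o(r)$ for $W_\theta$;
- at least $\sigma/4-o(r)$ for $U$ and $V_t$.

So $S$ attains the minimum in (3.10), and $d(x,Tx)=\|Sx-x\|$. The nearest point is unique because $Y$ is strictly convex.

**Step 6: The orbits.** Fix $x=(\zeta,\xi)\in\Omega$ with positive coordinates, and let $\sigma,r,\ell,\omega$ be its scales. For $j=1,2,3$, let $Z_j$ be the set of points $(\tilde\zeta,\tilde\xi)$ such that
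$$\tilde\zeta/\zeta=1+r(\lambda(i-\sigma)+\chi)\quad\text{for some }\lambda\in[1,j],\ |\chi|\le j\sigma/8,$$
$$\operatorname{Re}\tilde\xi\ge\ell,\qquad|\tilde\xi|\le(1+20\omega^2)\ell,\qquad0\le\arg\tilde\xi\le2j\omega.$$
These sets are convex, and $Sx\in Z_1\subset Z_2\subset Z_3$.

Let $y=(\zeta_y,\xi_y)\in(1-\tau)x+\tau Z_j$ with $0\le\tau\le1$, and mark its scales by the subscript $y$. We show that $y\in\Omega$, and that $Sy\in Z_{j+1}$ if $j\le2$.

From $\zeta_y/\zeta=1+\tau r(\lambda(i-\sigma)+\chi)$ and $r=o(\sigma)$ we obtain
$$\tfrac12\tau r\sigma\le\sigma-\sigma_y\le4\tau r\sigma,\qquad\tfrac12\tau r\le\arg(\zeta_y/\zeta)\le4\tau r.\tag{3.11}$$
By (3.5), $0\le r-r_y\le M\omega^3\log(\sigma/\sigma_y)=O(\tau\omega^3r)$. Hence each of $r_y/r$, $\ell_y/\ell$ and $\omega_y/\omega$ lies between $1-O(\tau\omega^3)$ and $1$. It follows that
$$\ell_y\le\ell\le|\xi_y|\le(1+40\omega^2-20\tau\omega^2)\ell\le(1+40\omega_y^2)\ell_y.$$
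Thus $y\in\Omega$.

Now let $j\le2$. The first coordinate of $Sy$, divided by $\zeta$, equals
$$1+r\big((1+\tau\lambda)(i-\sigma)+\tau\chi+O(\omega^3)\big).$$
The second coordinate has modulus $(1+20\omega_y^2)\ell_y$ and argument in $[0,2(j+1)\omega]$. Its real part is therefore at least
$$(1+20\omega^2-O(\omega^3))(1-18\omega^2)\ell\ge\ell.$$
Thus $Sy\in Z_{j+1}$.

Take any $x_0\in\Omega$, and apply these facts with $x=x_n\in\Omega$. By Step 5 we obtain, in turn,
$$s_n\in Z_1,\quad z_n\in\Omega,\quad s_n'\in Z_2,\quad y_n\in\Omega,\quad s_n''\in Z_3,\quad x_{n+1}\in(1-\tau_n)x_n+\tau_nZ_3\subset\Omega.$$
So (3.11) holds at every step with $\tau=\tau_n$. Write $x_n=(\zeta_n,\xi_n)$ and $\sigma_n=|\zeta_n|-1$.

If $\sum\tau_n<\infty$, then $\sigma_n$ decreases to a positive limit. Hence $d(x_n,F(T))=|\xi_n|\ge\ell(\sigma_n)$ is bounded away from $0$.

If $\sum\tau_n=\infty$, the lower bound for $\sigma-\sigma_y$ in (3.11) forces $\sigma_n\to0$. The upper bound then forces $\sum\tau_nr(\sigma_n)=\infty$. So $|\zeta_n|\to1$ and $\xi_n\to0$, while the argument of $\zeta_n$ increases to infinity by increments that tend to $0$. The cluster set is $\{|\zeta|=1,\ \xi=0\}$. This proves (b). □

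**Corollary 3.6.** *Let $X$ be $L^p[0,1]$, $1<p<\infty$, or a Hilbert space of dimension at least four. Let $f$ be a gauge with $f(t)/t$ nondecreasing. The following are equivalent.*

(i) *Condition (1.3) holds.*

(ii) *Whenever (H) and Condition (A) with gauge $f$ hold, $\{x_n\}$ converges strongly to a fixed point.*

(iii) *For every compact convex $K$, every convex-valued nonexpansive $T:K\to P(K)$ satisfying Condition (A) with gauge $f$, and every $x_0\in K$, some choice of coefficients makes (1.1) converge weakly to a fixed point.*

*Proof.* Such a gauge is unbounded, so (i) implies (ii) by Theorem 3.4. Clearly (ii) implies (iii). Finally, (iii) implies (i) by Theorem 3.5. □

The results of [5, 6] are set in uniformly convex spaces. Without the assumption on $P_T$, the property that governs linear gauges is uniform smoothness.

**Theorem 3.7.** *Fix $0<\delta\le\frac12$. A Banach space $X$ is uniformly smooth if and only if, for every $\kappa\ge1$, there is an integer $N$ with the following property: whenever (H) holds in $X$ and $T$ satisfies Condition (A) with gauge $t/\kappa$, we have $e_{n+N}\le e_n/2$ for all $n$. In that case all these orbits converge geometrically to fixed points.*

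*Proof.* Suppose that $X$ is uniformly smooth. Choose $k$ such that $2t\rho_X(\kappa/t)\le\frac14$ for $t\ge\delta k/2$, and put $\vartheta=\delta^k/(8k)$. Let $n=m+k$ and $v=x_n-x_m$, and suppose that $e_n>(1-\vartheta)e_m$. By Lemma 3.1(b), $\phi_n(s_j-x_j)\ge(1-\frac1{8k})e_m$ for $m\le j<n$. Hence
$$\|v\|\ge\delta ke_m/2,\qquad\|v\|-\phi_n(v)\le e_m/8.$$
Lemma 3.1(c) now gives $e_n\le e_m/2$, a contradiction. So $e_{m+k}\le(1-\vartheta)e_m$ for all $m$, which provides $N$. Geometric convergence follows from $\|x_{n+1}-x_n\|\le e_n$, and the limit is a fixed point as in Theorem 3.4.

Suppose that $X$ is not uniformly smooth. Then there is $c\in(0,1)$ such that, for every $t\in(0,\frac12)$, some unit vectors $u,v$ satisfy $\|u+tv\|+\|u-tv\|\ge2+4ct$. Let $\phi$ be a norming functional of $u$. After changing the sign of $v$ if necessary, $\|u+tv\|-\phi(u+tv)\ge2ct$. Write
$$\frac{u+tv}{1+t\phi(v)}=u+\tau h,\qquad\|h\|=1,\quad\tau>0.$$
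Then $\phi(h)=0$ and $\tau\le2t/(1+t\phi(v))\le4t$. Also $\|u+\tau h\|\ge1+c\tau$, so by convexity
$$\|u+sh\|\ge1+cs\qquad(s\ge\tau).\tag{3.12}$$

Put $B=1+2/c$ and $K=\{au-bh:a\in\mathbb R,\ 0\le b\le B\}$. Let $Tx$ be the segment joining $x+u$ to $\phi(x)u$. Both endpoints are nonexpansive functions of $x$, so $T$ is nonexpansive. For $x=au-bh$,
$$Tx-x=\{(1-\lambda)u+\lambda bh:0\le\lambda\le1\}.$$
Each of these vectors has norm at least $\max\{1-\lambda,\lambda b/2\}\ge b/(b+2)$. Thus $F(T)=\mathbb Ru$, and Condition (A) holds with $\kappa=B+2$, which does not depend on $t$.

If $b\ge2/c$ and $\lambda b\ge\tau$, then by (3.12) the norm is at least $1+c\lambda b-\lambda>1$, whereas $\lambda=0$ gives norm $1$. So when $b\ge2/c$, every nearest point has $\lambda\le\lambda b<\tau$. Starting from $x_0=-Bh$, the coordinate $b$ therefore drops by less than $\tau$ per step, and $1-\tau\le e_n\le1$ for all $n\le1/\tau$. Since $\tau$ can be arbitrarily small, no $N$ exists for this $\kappa$. □

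**Remark 3.8.** Uniform convexity does not suffice for convergence, even with a linear gauge. If a unit vector $u$ has two norming functionals, then for a suitable $h\in\ker\phi$ and $c>0$, inequality (3.12) holds for all $s>0$. The last example then has $e_n=1$ for all $n$. Such vectors exist in uniformly convex planes.

Convexity of the values cannot be omitted from the positive results either. On $K=[-2,2]$, the nonexpansive mapping $Tx=\{\max(x-1,-2),\ \min(x+1,2)\}$ satisfies Condition (A) with gauge $t/2$. Yet $0,\frac12,0,\frac12,\dots$ is an orbit of (1.2) with $\gamma_n=\frac12$.

Finally, Theorem 3.5 covers every instance of (1.1), while our convergence theorems concern the Mann instance (1.2). We have not determined which other coefficients in (1.1) give convergence under (1.3).
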